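\documentclass[a4paper]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}
\usepackage[]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\D}{\mathcal D}
\newcommand{\m}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm d}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}
\allowdisplaybreaks

\begin{document}

\title[Catastrophic overfitting without noise]{Maximum margin networks can overfit catastrophically without noise}
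\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study two-layer ReLU networks which maximize the margin on a random sample when the labels are noiseless, but the classes touch. For every $\eta>0$ we construct a fixed distribution on $\R^{18}$, labelled by a half-space, on which every maximum margin network has test error at least $1-\eta$ with probability tending to one as the sample grows. Two correctly labelled points suffice to cause this failure, and it sets in at a sharp threshold for the concentration of data at the class boundary. In contrast, maximum margin networks learn arbitrary measurable classes in dimension $d\geq4$ if the data have a compactly supported density in $L^{1+3/d}$.
\end{abstract}

\maketitle

\section{Introduction}

E and Wojtowytsch \cite{EW} measure the complexity $Q$ of a classification problem by the smallest Barron norm of a function which separates the classes with margin one. For bounded data, $Q$ is finite precisely when the classes have positive distance. They explain that loss functions with exponential tails favour classifiers of maximum margin, and if $Q<\infty$, such classifiers generalize.

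If the classes touch, their a priori estimate \cite[Theorem 4.7]{EW} depends on an explicit penalty of strength $m^{-1/2}$, where $m$ is the width of the network. It becomes void when $m$ is very large compared to the sample size $n$. This leaves a basic question open. {\em If the labels are free of noise, is maximizing the margin enough to learn the classes?}

There are reasons to expect that it is. No wrong label has to be fitted, and even the nearest neighbour rule learns every noiseless problem in $\R^d$ \cite{Devroye}. We show that the answer depends on the data distribution, and that it can be as bad as possible.

\begin{enumerate}
\item There are fixed, linearly separable problems on which every maximum margin network misclassifies $99\%$ of the test points, with probability tending to one as $n\to\infty$. The distribution consists of finitely many curves and points, and the errors occur at a positive distance from the separating hyperplane. Regularized risk minimization fails in the same way if the penalty is too weak.

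\item In these problems the classes touch at a single point, where the data have density proportional to $|t|^\alpha$ on a line segment, as in \cite[Example 4.2]{EW}. The failure occurs for $\alpha<-1/2$, while the error tends to zero for $\alpha>-1/2$. Without the segment the classifier is eventually perfect, and adding two correctly labelled points makes it wrong on $99\%$ of the data.

\item If $d\geq4$ and the data have a compactly supported density in $L^{1+3/d}(\R^d)$, the error tends to zero for all measurable classes. No margin condition or boundary regularity is needed.
\end{enumerate}

Maximum margin networks arise as limits of vanishing weight decay \cite{WLLM} and, under convergence assumptions, of gradient flow for infinitely wide networks \cite{CB}. They have been characterized in one dimension \cite{Drabik}. For linearly separable data, generalization guarantees for leaky ReLU networks under a margin assumption are given in \cite{BGMS}, and \cite{LLWA} examines when training produces a linear classifier.

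The closest negative results known to us concern noisy labels. Kornowski, Yehudai and Shamir \cite{KYS} show that the error of univariate maximum margin networks stays bounded away from zero, at a level which vanishes with the noise. Related results for regression are found in \cite{RZ,JVS}, and the term `catastrophic overfitting' is taken from \cite{Mallinar}. We are not aware of an earlier example in which maximum margin networks are inconsistent for a fixed noiseless problem.

Section \ref{section setting} fixes the setting and states the main theorem. The problem is constructed in Section \ref{section construction}, and its maximum margin classifiers are analyzed in Section \ref{section proof}. Section \ref{section density} contains the positive result.

\subsection{Notation}
We write $\sigma(z)=\max\{z,0\}$ and $|\cdot|$ for the Euclidean norm or the length of an interval. A signed measure $\mu$ has Jordan decomposition $\mu_+-\mu_-$ and total variation $\|\mu\|$. A finite subset of a curve divides it into parameter intervals, which we call {\em gaps}. Second derivatives are understood in the sense of distributions.

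\section{Maximum margin classification}\label{section setting}

\subsection{Preliminaries}
A binary classification problem consists of a probability measure $\P$ on $\R^d$ and disjoint measurable classes $C_\pm$ whose union has full measure. The label of $x\in C_\pm$ is $y_x=\pm1$, and the error of a function $f$ is
\[
\err_\P(f)=\P(\{x:y_xf(x)\leq0\}).
\]
For a signed measure $\mu$ on the unit sphere $S^d\subseteq\R^{d+1}$, let
\[
f_\mu(x)=\int_{S^d}\sigma\big(\theta\cdot(x,1)\big)\d\mu(\theta),\qquad \|f\|_\B=\inf\{\|\mu\|:f=f_\mu\}.
\]
This is the version of the Barron norm which corresponds to weight decay on all parameters and to gradient flow \cite{WLLM,CB}. It is equivalent to the norm of \cite{EW}, but not equal to it.

\begin{definition}
The {\em complexity} of a sample $x_1,\dots,x_n$ is
\begin{equation}\label{eq max margin}
Q_n=\min\big\{\|f\|_\B: y_{x_i}f(x_i)\geq1\text{ for }i=1,\dots,n\big\}.
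\end{equation}
Any minimizer is called a {\em maximum margin classifier}.
\end{definition}

Minimizers exist by weak compactness of measures. By Carath\'eodory's theorem, one of them has at most $n+1$ neurons.

\subsection{Overfitting in a linear problem}

\begin{theorem}[Catastrophic overfitting without noise]\label{theorem main}
Let $d\geq18$ and $0<\eta<1/2$. There exist complementary open half-spaces $C_\pm\subseteq\R^d$, a probability measure $\P^0$ with compact support in $C_+\cup C_-$, and a segment $\{x_0+t\tau:|t|<1\}$ crossing the boundary at $x_0$, with the following properties. For $\alpha>-1$, let $\mathbb S_\alpha$ have density $\frac{1+\alpha}2|t|^\alpha$ on the segment, and set
\[
\P_\alpha=\Big(1-\frac\eta3\Big)\P^0+\frac\eta3\,\mathbb S_\alpha.
\]
\begin{enumerate}
\item Let $\alpha<-1/2$. With probability tending to one, every maximum margin classifier $f$ of $n$ iid points from $\P_\alpha$ satisfies
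\[
\err_{\P_\alpha}(f)\geq1-2\eta.
\]
\item Let $\alpha>-1/2$. Then the largest error of a maximum margin classifier tends to zero in probability.
\item Draw $n$ iid points from $\P^0$ and let $0<\eps_n=o(n^{-2})$. With probability tending to one, every maximum margin classifier satisfies $\err_{\P^0}(f)=0$, but after the two points $x_0\pm\eps_n\tau$ are added with their correct labels, every maximum margin classifier satisfies $\err_{\P^0}(f)\geq1-2\eta$.
\end{enumerate}
The lower bounds also hold for all admissible functions in \eqref{eq max margin} whose norm is within a factor $1+o(n^{-2})$ of the minimum.
\end{theorem}

\begin{corollary}[Weak regularization]\label{corollary hinge}
Let $s>3$, $0<\lambda_n\leq n^{-s}$ and $m_n>n$. Choose $\alpha$ with $2<\frac1{1+\alpha}<s-1$ and sample from $\P_\alpha$. With probability tending to one, every network $f(x)=\sum_{j=1}^{m_n}a_j\sigma(\theta_j\cdot(x,1))$ which minimizes
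\[
\frac1n\sum_{i=1}^n\max\{0,1-y_{x_i}f(x_i)\}+\lambda_n\sum_{j=1}^{m_n}|a_j|\,|\theta_j|
\]
has error at least $1-2\eta$.
\end{corollary}

\begin{proof}
The distance from the sample to the hyperplane is of order $n^{-1/(1+\alpha)}$. Using an affine classifier, we obtain
\begin{equation}\label{eq Qn}
Q_n=O\big(n^{1/(1+\alpha)}\big)\quad\text{in probability}.
\end{equation}
Hence we may assume that $n\lambda_nQ_n<1$. If $\xi$ is the largest hinge loss of $f$ on the sample, then $\|f\|_\B\geq(1-\xi)Q_n$, so the functional is at least $\xi/n+\lambda_n(1-\xi)Q_n$. The value $\lambda_nQ_n$ is attained. Thus every minimizer has $\xi=0$ and is a maximum margin classifier.
\end{proof}

\begin{remark}
Corollary \ref{corollary hinge} applies to the choice $\lambda\sim m^{-1/2}$ from \cite{EW} if $m\geq n^7$. For the norm used here, the loss of a priori estimates at very large width therefore reflects a failure of the estimator itself. Theorem \ref{theorem main} also applies to any training procedure whose normalized margin converges to the maximal one, if it is run for long enough.
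\end{remark}

\section{A problem with degenerate minimizers}\label{section construction}

We begin with an informal description. Separating the two sample points closest to $x_0$ requires a neuron with a large negative coefficient. Further data points force the network to cancel it elsewhere by positive neurons. These are spread over continuous families, within which they can be redistributed at almost no cost. The negative class lies mostly on $M$ half circles, each of which is cut by one family only. The network saves norm by moving the kinks of this family onto the sample points of its half circle. It is then concave between consecutive sample points, and so has the wrong sign there.

The redistribution is constrained by a circle in the positive class, which is shared by all families. For large $M$ this circle is sampled much more densely than each half circle, although its probability is small.

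\subsection{The data}
Fix $\eta$ and set $\delta=\eta^3/128$. Approximating the parabola $t(1-t)/2$, we choose $g\in C_c^\infty(0,1)$ with
\begin{equation}\label{eq profile}
g\geq0,\qquad g''>-1,\qquad\int_0^1g\geq\frac{1-\delta}{12},\qquad\text{and set }K=1+\max g''.
\end{equation}
Let $\rho>0$ be a small absolute constant and $k$ a large even integer, depending on $\rho$ and $\eta$. The constants in $O(\rho)$ and $O(\rho^3)$ below are absolute. We set
\begin{gather*}
M=k^3,\qquad r=k^{-2},\qquad\gamma=\frac{\rho^3}{24KM},\qquad\rho_1=\rho-\frac{\gamma r}\pi,\qquad\rho_2=\rho-\frac\gamma3,\\
b_0=\rho^2,\qquad b_1=\frac{\rho^2}K,\qquad\kappa=\frac{b_1\rho_1r}{\pi M},\qquad\zeta=\frac\kappa{\rho^3}.
\end{gather*}
Since $M\gamma\kappa$ is of order $k^{-5}$ and $M^{-2}=k^{-6}$, we may assume that
\begin{equation}\label{eq choice of k}
\frac\rho6\cdot\frac{1400}{\eta^2M^2}\leq\frac\delta4\,M\gamma\kappa.
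\end{equation}

We work in homogeneous coordinates, in the orthogonal sum
\[
\R^{19}=W_0\oplus W_1\oplus W_2\oplus W_3\oplus Y\subseteq\R^{d+1}.
\]
Here the $W_i$ are planes, and $Y$ has the orthonormal basis $q_0,\dots,q_3,e_1,\dots,e_6,p$. Let $\omega(\phi)$ parametrize the unit circle of $W_0$ by angle, and write $\omega_\perp=\omega(\pi/2)$.

For $i=1,2,3$, fix the vertex set $\Omega_i$ of a regular $k$-gon on the unit circle of $W_i$. The normalized sums of $k/2$ consecutive vertices form another regular $k$-gon $\V_i$. The set $\V=\V_1+\V_2+\V_3$ has $M$ elements, which sum to zero and satisfy
\begin{equation}\label{eq separation}
|v|^2=3,\qquad 1-\frac{v\cdot v'}3\geq\frac{1-\cos(2\pi/k)}3\geq\frac83\,r\quad\text{for }v\neq v'.
\end{equation}

For $v\in\V$ and unit vectors $\omega\in W_0$, define the neurons
\begin{align*}
\theta^0_{\omega,v}&=\rho\,\omega+\rho\,v+z_0,&z_0&=\xi_0e_1+\rho(-3e_2+e_3+e_4),\\
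\theta^1_{\omega,v}&=\rho_1\omega+\rho_2v+z_1,&z_1&=\xi_1e_1+\rho_2e_2,
\end{align*}
where $\xi_0,\xi_1>0$ are chosen to make them unit vectors. Let $\Theta$ be the set of all these neurons. A {\em family} is obtained by varying only $\omega$.

The following table lists most of the data. The weights are Lagrange multipliers and are unrelated to the sampling probabilities.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|c|l}
\text{set}&\text{label}&\text{total weight}\\\hline
P_0=\{\omega(\phi)+q_0/2:0\leq\phi<2\pi\}&+&\Lambda_0=\pi\rho\\
P_i=\Omega_i+q_i/2,\quad i=1,2,3&+&\Lambda_i=\rho k\sin(\pi/k)\\
a_1,\ a_2&+&1\text{ each}\\
c_v=e_2-v/3,\quad v\in\V&-&\gamma\text{ each}\\
A_v=\{c_v+\zeta e_3+r\omega(\phi):0\leq\phi\leq\pi\},\quad v\in\V&-&\gamma\text{ each}\\
e_3&-&\gamma\zeta
\end{array}
\]
The points $a_1,a_2$ are given by
\begin{gather*}
a_1=z_0-H+\gamma\zeta e_3,\qquad a_1+a_2=z_1-H+F,\\
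H=\frac14\sum_{i=0}^3\Lambda_iq_i,\qquad F=\gamma(2M-1)\Big(e_2+\frac r\pi\omega_\perp\Big)+\gamma M\zeta e_3.
\end{gather*}
In particular, $a_1=e_1+O(\rho)$ and $a_2=z_1-z_0+O(\rho^3)=O(\rho)$. Let $\Lambda'$ be the measure which distributes each weight uniformly over its set.

\begin{lemma}[Activation pattern]\label{lemma pattern}
Let $v\neq v'\in\V$.
\begin{enumerate}
\item $\theta^1_{\omega,v}$ is orthogonal to $c_v$ and $e_3$, and $\theta^1_{\omega,v'}\cdot x>0$ on $A_v\cup\{c_v\}$.
\item $\theta^0_{\omega,v}\cdot x<0$ on all half circles and at all points $c_{v''}$, $v''\in\V$.
\item $\theta^0_{\omega,v}\cdot a_2<0<\theta^1_{\omega,v}\cdot a_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $v,v''\in\V$ we have $\theta^1_{\omega,v''}\cdot c_v=\rho_2(1-v\cdot v''/3)$ and $\theta^0_{\omega,v''}\cdot c_v\leq-2\rho$. Together with \eqref{eq separation}, this gives the first two claims. Since $|z_1|^2-|z_0|^2=O(\rho^3)$, the products in the third claim are $\mp\frac12|z_1-z_0|^2+O(\rho^3)$, and $|z_1-z_0|\geq\rho$.
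\end{proof}

Averaging uniformly over $\omega$ and $v$, we set
\[
G(x)=b_0\,\E\,\sigma(\theta^0_{\omega,v}\cdot x)+b_1\,\E\,\sigma(\theta^1_{\omega,v}\cdot x).
\]
By symmetry, $G$ is a positive constant on each $P_i$. By Lemma \ref{lemma pattern},
\begin{equation}\label{eq values of G}
G(c_v)=b_1\rho_2,\qquad G(e_3)=\rho^3,\qquad G=b_1\rho_2+\kappa=G(c_v)+\zeta G(e_3)\ \text{ on }A_v.
\end{equation}
Consequently, there is a vector $\ell\in\spn\{q_0,\dots,q_3,e_1,\dots,e_4\}$ such that $\ell\cdot x=G(x)$ for all $x$ in the table. Indeed, the sets $P_i$ and the points $c_v,e_3$ determine its components along $q_i,e_2,e_3$, and the equation on $A_v$ then follows from \eqref{eq values of G}. The components along $e_1,e_4$ are determined by the equations at $a_1$ and $a_2$, a system with determinant $-\rho\xi_1$. Since $G$ is of order at most $\rho^2$ on the data, $\ell=O(\rho)$.

Finally, let
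\[
\theta^-=\ell+\sqrt{1-|\ell|^2}\,e_5,\qquad\nu=\theta^-+\int y_x\,x\d\Lambda'=e_1+e_5+O(\rho),\qquad a_3=-\frac\nu2+\rho e_6.
\]
We add the point $a_3$ with negative label and set $\Lambda=\Lambda'+\delta_{a_3}$. We also add the segment $\{p+t\nu:0<|t|<1\}$ with label $-\operatorname{sign}(t)$. All neurons in $\Theta\cup\{\theta^-\}$ satisfy $\theta\cdot\nu=1+O(\rho)$ and $\theta\cdot a_3<0$. Hence
\begin{equation}\label{eq u star}
u^*(x):=G(x)-\sigma(\theta^-\cdot x)\quad\text{vanishes on the support of }\Lambda.
\end{equation}

\subsection{The classification problem}\label{section problem}
The $Y$-components of $q_0,\dots,q_3,e_2,e_3,a_1,a_2,\nu,a_3,p$ form a basis of $Y$. We can therefore choose $\ell_0,\ell_1,\ell_2\in Y$ whose inner products with the data are as follows.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
&x\in A_v&x=p+t\nu&\text{all other data}\\\hline
\ell_0\cdot x&1+\zeta&1&1\\
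\ell_1\cdot x&-(1+\zeta)&-t&y_x\\
\ell_2\cdot x&-(1+\zeta)&1&y_x
\end{array}
\]
The map $x\mapsto|\ell_0|\,x/(\ell_0\cdot x)$ sends the data into a hyperplane at distance one from the origin, which we identify with $\R^d\times\{1\}$ by an orthogonal map. The labels are those of the half-spaces $C_\pm=\{\pm\ell_1\cdot x>0\}$.

The distribution $\P_\alpha$ assigns the following masses:
\begin{itemize}
\item $(1-\eta)/M$ uniformly to each half circle $A_v$,
\item $\eta/3$ uniformly to the circle $P_0$,
\item $\eta/3$ uniformly to the finite set of {\em atoms}, which consists of $P_1,P_2,P_3$, the points $a_1,a_2,a_3,e_3,c_v$, and the end points of all half circles,
\item $\eta/3$ to the segment, according to $\mathbb S_\alpha$.
\end{itemize}
The first three parts define $\P^0$.

We keep the homogeneous coordinates and write $u_\mu(x)=\int\sigma(\theta\cdot x)\d\mu(\theta)$. Since $\sigma$ is positively homogeneous, \eqref{eq max margin} is equivalent to minimizing $\|\mu\|$ subject to
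\begin{equation}\label{eq homogeneous}
y_x\,u_\mu(x)\geq c\,\ell_0\cdot x\quad\text{at all sample points}.
\end{equation}
The constant $c>0$ only rescales the minimizers and is chosen later.

\subsection{A dual certificate}
Convex duality for two-layer networks and its relation to zonoids are developed in \cite{Bach,PE}. We need only an explicit certificate. For unit vectors $\theta$, let
\begin{gather*}
\Phi(\theta)=\int y_x\,\sigma(\theta\cdot x)\d\Lambda(x),\\
S_+(\theta)=1-\Phi(\theta)-\sigma(-\theta\cdot\nu),\qquad S_-(\theta)=1+\Phi(\theta)-\sigma(\theta\cdot\nu).
\end{gather*}

\begin{lemma}[Certificate]\label{lemma certificate}
Both functions $S_\pm$ are non-negative. The zero set of $S_+$ is $\Theta$, and that of $S_-$ is $\{\theta^-\}$.
\end{lemma}

\begin{proof}
{\bf Step 1.} We have $\Phi(\theta)=\sigma(\theta\cdot e_1)-\frac12\sigma(-\theta\cdot\nu)+O(\rho)$. If $\theta\cdot\nu\leq2\rho$, it follows that
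\[
S_+=1-\tfrac12\big(|\theta\cdot e_1|-\theta\cdot e_5\big)+O(\rho),\qquad S_-\geq1-\tfrac12|\nu|-O(\rho).
\]
Both are at least $1-2^{-1/2}-O(\rho)>0$. From now on let $\theta\cdot\nu>2\rho$. Then $a_3$ does not contribute to $\Phi$, and $S_+=1-\Phi$.

{\bf Step 2.} Let $D=|\theta-\theta^-|$. The negative points of the table have total weight at most $3M\gamma$ and norm at most $2$. By \eqref{eq values of G} they satisfy $\theta^-\cdot x\geq d_0:=\rho^3/(2K)$, so
\[
\sigma(-\theta\cdot x)\leq\sigma(2D-d_0)\leq D^2/d_0.
\]
Using $\sigma(z)=z+\sigma(-z)$ and the definition of $\nu$, we obtain
\[
S_-(\theta)=1-\theta\cdot\theta^-+\int y_x\,\sigma(-\theta\cdot x)\d\Lambda'\geq\frac{D^2}2-\frac{3M\gamma}{d_0}D^2=\frac{D^2}4.
\]
The same identity shows that $S_-(\theta^-)=0$.

{\bf Step 3.} Write $\Phi=\Phi_+-\Phi_-$ according to the labels. The subset of $P_i$ where $\theta\cdot x>0$ is an arc or a set of consecutive vertices. Denote its relative size by $\frac12+\frac{\psi_i}\pi$, where $|\psi_i|\leq\frac\pi2$. Integrating $x$ over this subset shows that $P_i$ contributes $\theta\cdot(s_i+\Lambda_iq_i/4)$ to $\Phi_+$, where
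\[
s_i=\rho\cos(\psi_i)\,\omega_i+\frac{\Lambda_i\psi_i}{2\pi}\,q_i
\]
for a unit vector $\omega_i\in W_i$. Since $\Lambda_i\leq\pi\rho$ and $|\sin\psi_i|\geq2|\psi_i|/\pi$,
\begin{equation}\label{eq spindle}
|s_i|^2\leq\rho^2\big(\cos^2\psi_i+\psi_i^2/4\big)\leq\rho^2\big(1-\psi_i^2/7\big).
\end{equation}
For $i\geq1$ we have $\psi_i\in\frac\pi k\Z$, and $\omega_i\in\V_i$ if $\psi_i=0$.

Let $w$ be the $W_0$-component of $\theta$. We claim that for every $v\in\V$
\begin{equation}\label{eq negative part}
\Phi_-(\theta)\geq\gamma\zeta\,\theta\cdot e_3\qquad\text{and}\qquad\Phi_-(\theta)\geq\frac{\gamma r}\pi|w|+\frac\gamma3\,\theta\cdot v+\theta\cdot F.
\end{equation}
The first inequality is clear. For the second, apply
\[
\sigma(z+\beta_1+\beta_2)+\sigma(\beta_1)+\sigma(\beta_2)\geq\sigma(z)+\beta_1+\beta_2
\]
with $z=r\,w\cdot\omega(\phi)$, $\beta_1=\theta\cdot c_v$ and $\beta_2=\zeta\,\theta\cdot e_3$, and average over $\phi\in[0,\pi]$. Thus $A_v$, $c_v$ and $e_3$ together contribute at least
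\[
\frac{\gamma r}\pi\big(|w|+w\cdot\omega_\perp\big)+\gamma\,\theta\cdot(c_v+\zeta e_3).
\]
For $v'\neq v$, the inequality $\sigma(z)\geq z$ shows that $A_{v'}$ and $c_{v'}$ contribute at least $\gamma\,\theta\cdot(2c_{v'}+\zeta e_3+\frac{2r}\pi\omega_\perp)$. Summing and using $\sum_{v'\in\V}c_{v'}=Me_2$ proves \eqref{eq negative part}. By Lemma \ref{lemma pattern}, the two inequalities are equalities at $\theta^0_{\omega,v}$ and $\theta^1_{\omega,v}$ respectively.

{\bf Step 4.} If $\theta\cdot a_1\leq0$, then $\Phi(\theta)=O(\rho)<1$. Let $\theta\cdot a_1>0$. If $\theta\cdot a_2\leq0$, the first inequality in \eqref{eq negative part} gives
\[
\Phi(\theta)\leq\theta\cdot(z_0+s_0+s_1+s_2+s_3).
\]
The five summands are orthogonal. By \eqref{eq spindle}, their sum has norm less than one unless it is one of the neurons $\theta^0_{\omega,v}$.

If $\theta\cdot a_2>0$, the second inequality gives
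\[
\Phi(\theta)\leq\theta\cdot\Big[z_1+\Big(s_0-\frac{\gamma r}\pi\omega_0\Big)+\Big(s_1+s_2+s_3-\frac\gamma3v\Big)\Big]
\]
for any $v\in\V$, with three orthogonal summands. By \eqref{eq spindle},
\[
\Big|s_0-\frac{\gamma r}\pi\omega_0\Big|^2\leq\rho_1^2-\Big(\frac{\rho^2}7-\frac{\rho\gamma r}\pi\Big)\psi_0^2.
\]
If $\psi_1=\psi_2=\psi_3=0$, we choose $v=\omega_1+\omega_2+\omega_3$, and the last summand is $\rho_2v$. Otherwise its squared norm is at most $3\rho^2-\pi^2\rho^2/(7k^2)+3\gamma$. This is less than $3\rho_2^2$ for large $k$, because $\gamma\leq k^{-3}$. So the vector in brackets has norm less than one unless it is one of the neurons $\theta^1_{\omega,v}$.

Thus $\Phi\leq1$, and equality is possible only on $\Theta$. Conversely, let $\theta=\theta^j_{\omega,v}$. Then $\theta$ is positive on exactly half of each $P_i$, with $\omega_0=\omega$ and $\omega_1+\omega_2+\omega_3=v$. By Lemma \ref{lemma pattern}, the relevant estimates are equalities, and $\Phi(\theta)=1$.
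\end{proof}

Define
\[
S(\mu)=\int S_+\d\mu_++\int S_-\d\mu_-,\qquad\D(\mu)=\int\sigma(-\theta\cdot\nu)\d\mu_++\int\sigma(\theta\cdot\nu)\d\mu_-.
\]
Integrating the definitions of $S_\pm$ yields, for every signed measure,
\begin{equation}\label{eq identity}
\|\mu\|=S(\mu)+\D(\mu)+\int y_x\,u_\mu(x)\d\Lambda(x).
\end{equation}
For the measure which represents $u^*$, this reads $N:=1+b_0+b_1=\theta^-\cdot\nu$.

\section{Mostly incorrect classification}\label{section proof}

\subsection{Preliminaries}
We first isolate the properties of the sample which are used.

\begin{definition}\label{definition regular}
A sequence of samples is {\em regular at scale $h\to0$} if the following hold.
\begin{enumerate}
\item Each sample contains all atoms and points from both halves of the segment. The points closest to $p$ are $p-\eps_+\nu$ and $p+\eps_-\nu$, and $\eps:=\eps_++\eps_-=o(h^2)$.
\item The longest angular gap on $P_0$ and on the half circles tends to zero.
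\item Each half circle has $(1+o(1))\pi/h$ gaps $I$, and $\sum|I|^3=(6\pi+o(1))h^2$.
\item The gaps on $P_0$ satisfy $\sum|I|^3\leq1400\,h^2/(\eta M)^2$.
\end{enumerate}
\end{definition}

Until Section \ref{section end of proof}, we consider a regular sequence and set $c=\eps N/2$ in \eqref{eq homogeneous}. Constants may now depend on all parameters of the construction. On each gap $[a,b]$ of $A_v$, define
\[
E_v(\phi)=\tfrac12(\phi-a)(b-\phi).
\]
We write $\langle\cdot\rangle$ for the average over $v\in\V$ and $\phi\in[0,\pi]$. The integral of $E_v$ over a gap $I$ is $|I|^3/12$, so
\begin{equation}\label{eq mean of E}
\langle E\rangle=\big(\tfrac12+o(1)\big)h^2.
\end{equation}

The next lemma limits how much a network can gain between the sample points on $P_0$.

\begin{lemma}[One-sided quadrature]\label{lemma quadrature}
Let $U$ be a continuous function on $\R/2\pi\Z$ with $U''\geq-A-\m$, where $A\geq0$ is a constant and $\m$ is a finite non-negative measure. If $U\geq0$ on a non-empty finite set with gaps $I$, then
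\[
\int_0^{2\pi}U\geq-\frac A6\sum|I|^3-\frac{\max|I|^2}8\,\|\m\|.
\]
\end{lemma}

\begin{proof}
Let $(\phi_i)_{i\in\Z}$ be the periodic extension of the set. Let $l_i$ be the length of the longer gap adjacent to $\phi_i$, and $d_i=l_i^2/8$. Let $L$ be the largest convex function with $L(\phi_i)\leq\phi_i^2/2-d_i$ for all $i$. Then $L''$ is a non-negative measure on the points $\phi_i$, and $T(\phi)=\phi^2/2-L(\phi)$ is periodic. On a gap $I$, the chord of the parabola exceeds the parabola by at most $|I|^2/8$, so $T\geq0$.

The tangent to the parabola at $\phi$ becomes a competitor for $L$ if it is lowered by $\max_i\sigma(d_i-(\phi-\phi_i)^2/2)$. This quantity therefore bounds $T(\phi)$. Hence $T\leq\max|I|^2/8$, and over one period
\[
\int T\leq\sum_i\frac{l_i^3}{12}\leq\frac16\sum|I|^3.
\]
Since $1=L''+T''$, we have $\int U=\int U\d L''+\int T\d U''\geq\int T\d U''$, and the claim follows.
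\end{proof}

\subsection{Functions of low norm}

\begin{lemma}[A competitor]\label{lemma competitor}
There are measures satisfying \eqref{eq homogeneous} with
\[
\|\mu\|\leq N-(1-\delta)\,M\gamma\kappa\,\langle E\rangle+o(h^2).
\]
\end{lemma}

\begin{proof}
{\bf Step 1.} On each gap $[a,b]$ of $A_v$, set $g_v(\phi)=(b-a)^2g\big(\frac{\phi-a}{b-a}\big)$, and extend $g_v$ with period $\pi$. Denote its mean by $\bar g_v=O(h^2)$, and let $\chi_v=g_v''+g_v$. By \eqref{eq profile}, eventually
\[
-1\leq\chi_v\leq K,\qquad\frac1M\sum_v\bar g_v\geq(1-\delta)\langle E\rangle.
\]
Let $\vartheta=b_1\rho_1/(b_0\rho)\leq1/K$ and $\omega=\omega(\psi+\pi/2)$ for $\psi\in[0,2\pi)$. In $u^*$, we replace the two families with index $v$ by the neurons
\begin{align*}
(1+\bar g_v)\,\rho_1\omega+\rho_2v+z_1&\qquad\text{with weight }\ \frac{b_1}M\,\frac{1+\chi_v(\psi)}{1+\bar g_v}\,\frac{\mathrm d\psi}{2\pi},\\
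(1-\vartheta\bar g_v)\,\rho\,\omega+\rho\,v+z_0&\qquad\text{with weight }\ \frac{b_0}M\,\frac{1-\vartheta\chi_v(\psi)}{1-\vartheta\bar g_v}\,\frac{\mathrm d\psi}{2\pi}.
\end{align*}
Call the resulting function $u$. The weights are non-negative and invariant under $\omega\mapsto-\omega$. The total weight of each family is unchanged.

The values at points without a $W_0$-component are thus unchanged. A family which is strictly active or strictly inactive at a point also contributes the same value as before, since its $W_0$-components cancel. By Lemma \ref{lemma pattern}, this applies at $a_2$ and $a_3$, and on $A_v$ to every family except $\theta^1_{\cdot,v}$. On $P_0$ the changes of the two families cancel by the choice of $\vartheta$. Finally, integration by parts gives
\[
\frac1{2\pi}\int_0^{2\pi}\sigma\big(\sin(\phi-\psi)\big)\,\chi_v(\psi)\d\psi=\frac{g_v(\phi)+g_v(\phi-\pi)}{2\pi}=\frac{g_v(\phi)}\pi.
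\]
By \eqref{eq u star}, we find that $u=\kappa g_v$ on $A_v$. So $u$ vanishes at all sample points off the segment.

After normalizing the neurons, the total variation of the representing measure is
\[
N+\frac1M\sum_v\big(b_1\rho_1^2-b_0\rho^2\vartheta\big)\bar g_v+O(h^4)=N-\gamma\kappa\sum_v\bar g_v+O(h^4).
\]

{\bf Step 2.} Add $-2\eps p$ to each neuron with positive weight, and $\eps_+Np$ to $\theta^-$. The data off the segment are orthogonal to $p$, so their values do not change. At $p+t\nu$, the negative neuron now contributes $-N\sigma(t+\eps_+)$. The others contribute zero for $t\leq\eps$, and their total slope in $t$ is at most $2(b_0+b_1)<N$. The new function therefore vanishes for $t\leq-\eps_+$ and is at most $-\eps N$ for $t\geq\eps_-$.

After adding the linear function $c\,\ell_2\cdot x$, which takes two more neurons, all constraints \eqref{eq homogeneous} hold. This step costs $O(\eps)=o(h^2)$.
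\end{proof}

\subsection{Low norm forces large error}

\begin{lemma}\label{lemma error}
Suppose that the measures $\mu$ satisfy \eqref{eq homogeneous} and the bound of Lemma \ref{lemma competitor}. Let $U_v(\phi)$ be the restriction of $u_\mu$ to $A_v$. Then eventually $\langle1_{\{U\leq0\}}\rangle<\eta$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Write $u=u_\mu$. The constraints at the two points closest to $p$ give
\[
\eps N\leq u(p-\eps_+\nu)-u(p+\eps_-\nu)\leq\eps\,\D(\mu),
\]
so $\D(\mu)\geq N$. At the atoms, $y_xu(x)\geq0$. Eventually $\|\mu\|\leq2$, so $u$ is $2$-Lipschitz. Since the gaps shrink, $y_xu(x)\geq-o(1)$ uniformly on $P_0$ and the half circles. As $\|\mu\|\leq N+o(1)$, the identity \eqref{eq identity} implies that
\[
S(\mu)\to0,\qquad\D(\mu)\to N,\qquad u(c_v)\to0.
\]
By Lemma \ref{lemma certificate}, $\mu_+$ concentrates near $\Theta$ and $\mu_-$ near $\theta^-$. Hence $\D(\mu)=N\|\mu_-\|+o(1)$, and $\|\mu_-\|\to1$.

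{\bf Step 2.} For a single neuron, let $z(\phi)=\theta\cdot(c_v+\zeta e_3+r\omega(\phi))$. Then
\[
(\sigma\circ z)''+\sigma\circ z=B_\theta+\sum_{z(\phi)=0}|z'(\phi)|\,\delta_\phi,\qquad B_\theta=1_{\{z>0\}}\,\theta\cdot(c_v+\zeta e_3).
\]
By Lemma \ref{lemma pattern}, $B_\theta-\sigma(\theta\cdot c_v)$ tends to zero uniformly in $\phi$ as $\theta$ approaches $\Theta$. As $\theta\to\theta^-$, it tends uniformly to $\zeta\,\theta^-\cdot e_3=\kappa$. Step 1 yields
\[
\int B_\theta\d\mu=u(c_v)-\kappa\|\mu_-\|+o(1)=-\kappa+o(1)
\]
uniformly in $\phi$.

The point masses caused by $\mu_+$ are non-negative. Neurons in a fixed neighbourhood of $\theta^-$ are strictly active on $A_v$ and $P_0$ and cause none. Outside this neighbourhood, $\mu_-$ has mass at most $CS(\mu)$. Since $U_v\leq o(1)$, we conclude that
\[
U_v''\geq-\kappa-o(1)-\m_v,\qquad\m_v\geq0,\quad\|\m_v\|\leq CS(\mu).
\]
At the ends of each gap $I$ we have $U_v\leq0$. The maximum principle gives $U_v\leq(\kappa+o(1))E_v+R$ on $I$, where $-R''=\m_v$ with zero boundary values. Here $R\geq0$ and $\int_IR=\int_IE_v\d\m_v\leq|I|^2\m_v(I)/8$. Integrating over $\{U_v>0\}$, we obtain
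\begin{equation}\label{eq arcs}
\langle U\rangle\leq\kappa\,\langle E\,1_{\{U>0\}}\rangle+o(h^2)+o(1)\,S(\mu).
\end{equation}

{\bf Step 3.} Let $U_\circ$ be the restriction of $u$ to $P_0$. As in Step 2, $U_\circ''\geq-\|\mu\|-\m$ with $\|\m\|\leq CS(\mu)$. By Lemma \ref{lemma quadrature} with $A=2$, regularity and \eqref{eq choice of k},
\[
\int_{P_0}u\d\Lambda=\frac\rho2\int_0^{2\pi}U_\circ\geq-\frac\delta4M\gamma\kappa\,h^2-o(1)\,S(\mu).
\]
We insert this and \eqref{eq arcs} into \eqref{eq identity}. The term $S(\mu)$ absorbs the errors $o(1)S(\mu)$, so
\[
\|\mu\|\geq N-M\gamma\kappa\Big(\langle E\,1_{\{U>0\}}\rangle+\frac\delta4h^2\Big)-o(h^2).
\]
Comparing with the upper bound and using \eqref{eq mean of E}, we find that eventually
\[
\langle E\,1_{\{U\leq0\}}\rangle\leq\delta\langle E\rangle+\frac\delta4h^2+o(h^2)\leq\delta h^2.
\]
The angles within distance $\eta h/4$ of a sample point make up a fraction at most $\eta/2+o(1)$. At all other angles $E_v\geq\eta^2h^2/32$. Thus
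\[
\langle1_{\{U\leq0\}}\rangle\leq\frac\eta2+\frac{32\,\delta}{\eta^2}+o(1)=\frac{3\eta}4+o(1).\qedhere
\]
\end{proof}

\subsection{Random samples}\label{section end of proof}

\begin{proof}[Proof of Theorem \ref{theorem main}]
{\bf First claim.} Consider $j$ uniform points on an interval or circle of length $T$. Their gaps are distributed like normalized iid exponential variables. So, in probability, $j^2\sum|I|^3\to6T^3$ and $\max|I|=O(\log j/j)$.

Set $h=\pi M/((1-\eta)n)$. Conditions (2) and (3) of Definition \ref{definition regular} then hold in probability. On $P_0$ we have $n^2\sum|I|^3\to432\pi^3/\eta^2$, which gives (4) because $432\pi<1400$. All atoms are eventually sampled. Finally, $\eps$ is of order $n^{-1/(1+\alpha)}$ in probability, which is $o(h^2)$ for $\alpha<-1/2$.

Every subsequence of samples thus has a further subsequence which is almost surely regular. Along it, Lemma \ref{lemma error} applies to every choice of minimizers, and to admissible measures within a factor $1+o(n^{-2})$ of the minimum. These classifiers are positive on a fraction at least $1-\eta$ of the half circles, which have negative label and probability $1-\eta$. Their error is at least $(1-\eta)^2\geq1-2\eta$.

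{\bf Second claim.} Fix $t_0>0$ and consider the circle, a half circle, or a part $\{t_0<\pm t<1\}$ of the segment. Along this curve, $f''$ has total variation at most $CQ_n$. If the gap $I$ between two sample points contains a misclassified point, then $|f''|(I)\geq4/|I|$. Summing over such gaps,
\[
\sum|I|\leq\max|I|^2\sum\frac1{|I|}\leq C\,Q_n\max|I|^2.
\]
By \eqref{eq Qn}, this is $O(n^{1/(1+\alpha)-2}\log^2n)$ in probability and tends to zero for $\alpha>-1/2$. The gaps at the ends of the curves shrink, and all atoms are eventually sampled. It remains to let $t_0\to0$.

{\bf Third claim.} For samples from $\P^0$, an affine classifier shows that $Q_n$ is bounded. The minimizers are then uniformly Lipschitz continuous. Since the sample becomes dense in the support, their error is eventually zero. After the two points are added, the proof of the first claim applies with $n$ replaced by $n/(1-\eta/3)$ in the definition of $h$.
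\end{proof}

\section{Problems with a density}\label{section density}

The distributions $\P_\alpha$ are singular. Under an integrability condition on the density, the geometry of the classes plays no role for consistency.

\begin{theorem}[Consistency]\label{theorem consistency}
Let $d\geq4$ and let $\P$ have a compactly supported density $q\in L^{1+3/d}(\R^d)$. For any measurable classes $C_\pm$, the largest error of a maximum margin classifier of $n$ iid points tends to zero in probability.
\end{theorem}

Set $\beta=\frac{d+3}{2d}<1$. We show that $Q_n=o(n^\beta)$, and that functions of norm $o(n^\beta)$ cannot overfit. The first step uses bump functions at the scale of nearest neighbour distances, as in \cite{RZ}. The second adapts the entropy argument of Siegel and Xu \cite{SX} to empirical measures.

\begin{lemma}[Growth of the complexity]\label{lemma growth}
Under the assumptions of Theorem \ref{theorem consistency}, $\E\,Q_n^2=o(n^{2\beta})$.
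\end{lemma}

\begin{proof}
Let $s=\frac{d+3}2$. By \cite[Theorem 1]{MSX}, every $F\in H^s(\R^d)$ agrees on a given ball with a function of Barron norm at most $C\|F\|_{H^s}$.

Choose $g\in C_c^\infty(\R^d)$ with $|g|\leq2$ such that $B=\{x:y_xg(x)<1\}$ has small probability. Fix a smooth function $\psi$, supported in the open unit ball, with $\psi(0)=1$. Set
\[
r_i=\min\Big\{1,\frac12\min_{j\neq i}|x_i-x_j|\Big\},\qquad F(x)=\sum_{x_i\in B}3y_{x_i}\,\psi\Big(\frac{x-x_i}{r_i}\Big).
\]
The supports are disjoint, and $g+F$ is admissible in \eqref{eq max margin}.

Fix an integer $l>s$ and let $R\geq1$. We estimate the bumps with $Rr_i\leq1$ in $L^2$, and the others through their derivatives of order $l$. This gives
\[
\int_{|\xi|>R}|\widehat F|^2\d\xi\leq C\sum_{x_i\in B}r_i^d\min\{1,(Rr_i)^{-2l}\}.
\]
Integrating against $R^{2s-1}\d R$ yields $\|F\|_{H^s}^2\leq C\sum_{x_i\in B}r_i^{-3}$.

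Let $q^*$ be the Hardy--Littlewood maximal function of $q$. Given $x_i$, the probability that $r_i<t\leq1$ is at most $Cnt^dq^*(x_i)$. As $d>3$, we obtain $\E[r_i^{-3}\mid x_i]\leq1+C(nq^*(x_i))^{3/d}$. Therefore
\[
\limsup_{n\to\infty}n^{-2\beta}\,\E\,Q_n^2\leq C\int_B(q^*)^{3/d}\d\P.
\]
By the maximal inequality and H\"older's inequality, $(q^*)^{3/d}\in L^1(\P)$. The right hand side thus tends to zero with $\P(B)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem consistency}]
{\bf Step 1.} Fix $A>0$. Let $\pi_n$ be the restriction of the empirical measure to $\{q\leq A\}$, and write $\tilde x=(x,1)$. Slabs form a class of finite VC dimension. By the relative deviation inequality \cite[Theorem 5.1]{BBL}, with probability tending to one every slab $Z$ satisfies
\[
\pi_n(Z)\leq2\,\P(Z\cap\{q\leq A\})+Ct_n,\qquad t_n=\frac{\log n}n.
\]
On this event,
\begin{equation}\label{eq slab}
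\pi_n(\{|\theta\cdot\tilde x|\leq t\})\leq C_A\,t\qquad\text{for all }t\geq t_n\text{ and }\theta\in\partial[-1,1]^{d+1}.
\end{equation}

{\bf Step 2.} Let $I_j$ denote multilinear interpolation in $\theta$ on the dyadic grid of mesh $2^{-j}$ on each face of the cube. The function $(1-I_j)\sigma(\theta\cdot\tilde x)$ is $O(2^{-j})$, and it vanishes unless $|\theta\cdot\tilde x|\leq C2^{-j}$. By \eqref{eq slab}, its norm in $L^2(\pi_n)$ is at most $C_A2^{-3j/2}$ as long as $2^{-j}\geq t_n$.

We telescope, using $I_{j+1}-I_j=I_{j+1}(1-I_j)$. Up to an error $C_At_n^{3/2}$, the unit ball of Barron space lies in a sum of $O(\log n)$ sets $K_j$. Each $K_j$ is the absolutely convex hull of $N_j=C2^{jd}$ vectors of norm at most $C_A2^{-3j/2}$.

By \cite{Carl}, the absolutely convex hull of $N$ vectors in the unit ball of a Hilbert space is covered by $2^k$ balls of radius $C\sqrt{\log(1+N/k)/k}$ if $1\leq k\leq N$. For $k\geq N$, a volume comparison then gives the radius $CN^{-1/2}2^{-k/N}$. Given $J$, we apply these bounds to $K_j$ with
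\[
k_j=(d+2)(J-j+1)N_j\quad(j\leq J),\qquad k_j=\lceil2^{Jd+J-j}\rceil\quad(j>J).
\]
The radii are at most $C_A2^{-Jd\beta}2^{-|j-J|/2}$, and $\sum k_j\leq C(2^{Jd}+\log n)$. Choose $2^{Jd}$ comparable to $\tau n$ for a fixed $\tau>0$. Then $\{\|f\|_\B\leq\eps n^\beta\}$ is covered in $L^2(\pi_n)$ by $e^{C\tau n}$ balls of radius $C_A\eps\tau^{-\beta}+o(1)$.

{\bf Step 3.} Let $L(z)=\min\{1,\sigma(1-z)\}$. Symmetrization and Massart's lemma for finite classes \cite[Lemmas 26.2 and 26.8]{SSBD} give
\begin{align*}
\E\sup_{\|f\|_\B\leq\eps n^\beta}&\Big[\int L(y_xf(x))\d\P-\frac1n\sum_{i=1}^nL(y_{x_i}f(x_i))\Big]\\
&\leq C\,\P(\{q>A\})+C\sqrt\tau+C_A\,\eps\,\tau^{-\beta}+o(1).
\end{align*}
The supremum is non-negative. For a maximum margin classifier, the sum vanishes and the integral bounds the error. By Lemma \ref{lemma growth}, its norm is at most $\eps n^\beta$ with probability tending to one. We let $n\to\infty$, $\eps\to0$, $\tau\to0$ and $A\to\infty$, in this order.
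\end{proof}

\section{Concluding Remarks}

Maximizing the margin cannot replace explicit regularization in all problems of infinite complexity, even when the labels are noiseless and linear. The results are
\begin{enumerate}
\item Theorem \ref{theorem main} for the failure of maximum margin classifiers and its threshold,
\item Corollary \ref{corollary hinge} for finite networks with a weak penalty, and
\item Theorem \ref{theorem consistency} for consistency when the data have a sufficiently integrable density.
\end{enumerate}

The counterexample is adapted to the Euclidean norm on the parameters, its constants are large, and it concerns (almost) exact maximizers of the margin. It makes no claim about early stopping. We have not tried to minimize the dimension. It remains open whether consistency can fail for an absolutely continuous distribution, or for bounded densities on a finite union of manifolds.

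\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach, \emph{Breaking the curse of dimensionality with convex neural networks}, J. Mach. Learn. Res. 18 (2017).

\bibitem{BBL} S.~Boucheron, O.~Bousquet and G.~Lugosi, \emph{Theory of classification: a survey of some recent advances}, ESAIM Probab. Stat. 9 (2005).

\bibitem{BGMS} A.~Brutzkus, A.~Globerson, E.~Malach and S.~Shalev-Shwartz, \emph{SGD learns over-parameterized networks that provably generalize on linearly separable data}, ICLR 2018.

\bibitem{Carl} B.~Carl, \emph{Inequalities of Bernstein--Jackson-type and the degree of compactness of operators in Banach spaces}, Ann. Inst. Fourier 35 (1985).

\bibitem{CB} L.~Chizat and F.~Bach, \emph{Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss}, COLT 2020.

\bibitem{Devroye} L.~Devroye, \emph{On the inequality of Cover and Hart in nearest neighbor discrimination}, IEEE Trans. Pattern Anal. Mach. Intell. 3 (1981).

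\bibitem{Drabik} K.~Drabik, B.~Lewis, A.~Puch, E.~Boursier, P.~Hofman, M.~Englert and R.~Lazi\'c, \emph{Minimal-norm univariate two-layer ReLU classification: exact solutions and global optimality with skip connections}, arXiv:2609.28438 (2026).

\bibitem{EW} W.~E and S.~Wojtowytsch, \emph{A priori estimates for classification problems using neural networks}, arXiv preprint (2020).

\bibitem{JVS} N.~Joshi, G.~Vardi and N.~Srebro, \emph{Noisy interpolation learning with shallow univariate ReLU networks}, ICLR 2024.

\bibitem{KYS} G.~Kornowski, G.~Yehudai and O.~Shamir, \emph{From tempered to benign overfitting in ReLU neural networks}, NeurIPS 2023.

\bibitem{LLWA} K.~Lyu, Z.~Li, R.~Wang and S.~Arora, \emph{Gradient descent on two-layer nets: margin maximization and simplicity bias}, NeurIPS 2021.

\bibitem{Mallinar} N.~Mallinar, J.~Simon, A.~Abedsoltan, P.~Pandit, M.~Belkin and P.~Nakkiran, \emph{Benign, tempered, or catastrophic: a taxonomy of overfitting}, NeurIPS 2022.

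\bibitem{MSX} T.~Mao, J.~W.~Siegel and J.~Xu, \emph{Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform}, arXiv:2408.10996 (2024).

\bibitem{PE} M.~Pilanci and T.~Ergen, \emph{Neural networks are convex regularizers: exact polynomial-time convex optimization formulations for two-layer networks}, ICML 2020.

\bibitem{RZ} A.~Rakhlin and X.~Zhai, \emph{Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon}, COLT 2019.

\bibitem{SSBD} S.~Shalev-Shwartz and S.~Ben-David, \emph{Understanding Machine Learning: From Theory to Algorithms}, Cambridge University Press, 2014.

\bibitem{SX} J.~W.~Siegel and J.~Xu, \emph{Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks}, Found. Comput. Math. 24 (2024).

\bibitem{WLLM} C.~Wei, J.~D.~Lee, Q.~Liu and T.~Ma, \emph{Regularization matters: generalization and optimization of neural nets v.s.\ their induced kernel}, NeurIPS 2019.

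\end{thebibliography}

\end{document}
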